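# A Short Proof That Two-Processor Task Assignment Is NP-Hard on Planar Graphs of Degree Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao, Narahari and Zhao proved that minimizing the total execution, communication and interference cost of a task assignment on two processors is NP-hard, even for planar task graphs of maximum degree 3. By a second reduction they proved the same for bipartite task graphs. This paper gives one short reduction that meets all these restrictions together. Its only external input is the NP-completeness of ordinary One-In-3SAT, and it quotes no hardness result about planar or bounded-degree instances. The formula is written into a 0-1 matrix in which each row equals the previous row or its complement. This condition is a planar system of linear equations, and the cost to be minimized is the sum of their squared errors. The instances produced have processor-independent communication and interference costs, and all costs can be taken to be integers from 1 to 19.

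## 1 Introduction

A distributed program consists of modules, each of which must be placed on one of the processors of a system. A placement incurs three kinds of cost:

- *Execution costs.* Each module has a running cost that depends on its processor.
- *Communication costs.* Two interacting modules on different processors pay for exchanging data.
- *Interference costs.* Two interacting modules on the same processor pay for sharing its resources.

Formally, we are given $m$ processors and a *task graph* $G=(V,E)$ whose vertices are the modules. Running module $v$ on processor $i$ costs $X(v,i)$. An edge $(u,v)$ whose ends are placed on processors $i$ and $j$ costs $C(i,j,u,v)$, which is a communication cost if $i\ne j$ and an interference cost if $i=j$. The *task assignment* problem (TA) asks for a map $\pi$ from modules to processors that minimizes

$$\mathrm{cost}(\pi)=\sum_{v\in V}X(v,\pi(v))+\sum_{(u,v)\in E}C(\pi(u),\pi(v),u,v),$$

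with each edge counted once. An instance is *uniform* if the cost of each edge depends only on whether its ends share a processor.

Stone [17] solved the uniform two-processor problem without interference costs by network flow, and Lo [13] added interference costs to the model. Fernández-Baca [5] proved that TA is NP-hard for $m\ge3$ on planar bipartite graphs. The main theorem of Tao, Narahari and Zhao [18] is that TA is NP-hard for $m=2$ on planar graphs of maximum degree 3. Their reduction uses seven classes of edges and two large weights. It starts from Planar One-In-3SAT [4], whose hardness rests on Lichtenstein's crossover construction [12]. They treat bipartite graphs by a separate reduction, and they give a polynomial algorithm for maximum degree 2.

Other routes to that theorem are known. The quickest to state observes that vertex cover is a special case of two-processor TA, and quotes its hardness on planar graphs of maximum degree 3 [6]. Barahona [1] argued in this way for the planar Ising model in a magnetic field. This derivation takes a few lines, but the quoted result is itself a special case of the hardness claim to be proved. Written out, it needs the hardness of vertex cover, the crossover gadget of [8], and the degree-reducing gadget of [6]. Planar hardness also follows from simulation theorems for Ising models [3, 9, 15], which compose gadgets for gates and wire crossings.

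The work closest to ours comes from quantum annealing. Lechner, Hauke and Zoller [10] store the pairwise parities of a set of bits in a grid, with a parity check on each square. Leib, Zoller and Lechner [11] enforce each check by pair interactions that do not cross, using three extra bits. Equations (2) below are their cell, written in 0-1 variables. The use of parity to pass one signal through another goes back at least to McColl [14]. Squaring linear constraints is a standard device, as is replacing a vertex by a strongly coupled path (see [2]; paths of copies also appear in [18]).

Our contribution is the reduction assembled from these ideas. We give the grid one row per variable and one column per occurrence of a literal, and we enter the formula by fixing one bit in each column. Correctness then amounts to reading off a system of linear equations. There is no arbitrary graph to draw and uncross, no case analysis, and no objective to balance against the parity checks. A single splitting step gives both degree 3 and bipartiteness.

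Section 2 contains the proof and a bound on the costs it needs. Section 3 concludes.

## 2 Complexity Study

We first restate two-processor TA as the minimization of a quadratic function, and then give the reduction.

### 2.1 Problem reformulation

Call the processors 0 and 1, so that an assignment is a vector $x\in\{0,1\}^V$. We say that $f$ is a *quadratic function on* $G$ if

$$f(x)=b+\sum_{v\in V}h_vx_v+\sum_{e=(u,v)\in E}w_e\,(x_u-x_v)^2 \tag{1}$$

for integers $b,h_v,w_e$ of either sign.

Such a function defines a uniform instance of TA on $G$. Choose an integer $K>0$ that makes all $K+h_v$ and $K+w_e$ positive. Set $X(v,0)=K$ and $X(v,1)=K+h_v$, and give each edge $e$ interference cost $K$ and communication cost $K+w_e$. The cost of $x$ is then $f(x)+D$, where $D=K(|V|+|E|)-b$. Hence some assignment costs at most $D$ if and only if $\min f\le0$.

For bits we have $x_v^2=x_v$ and $2x_ux_v=x_u+x_v-(x_u-x_v)^2$. So the square of an affine expression with integer coefficients is a quadratic function on any graph in which the variables of the expression are pairwise adjacent.

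### 2.2 Problem complexity

**Theorem 1** *Two-processor TA is NP-hard on task graphs that are simultaneously planar, bipartite, and of maximum degree 3.*

**Proof:** We reduce from the following problem, which is NP-complete ([16]; see also [7, problem LO4]).

**One-In-3SAT Problem**

*Instance:* Boolean variables $u_1,\dots,u_\mu$ and $\theta$ clauses of three literals each.

*Question:* Can the variables be set so that exactly one literal of every clause is true?

*The equations.* List the literals clause by clause as $\ell_1,\dots,\ell_L$, where $L=3\theta$. Take a matrix of 0-1 unknowns $y_{i,j}$, with $0\le i\le\mu$ and $1\le j\le L$. For $1\le i\le\mu$ and $1\le j<L$, take three more 0-1 unknowns $z_{i,j},p_{i,j},q_{i,j}$. Impose the following equations over the integers:

$$y_{i-1,j}+y_{i-1,j+1}+z_{i,j}=2p_{i,j},\qquad y_{i,j}+y_{i,j+1}+z_{i,j}=2q_{i,j}; \tag{2}$$

$$y_{i,j}=0\ \text{ if }\ell_j=u_i,\qquad y_{i,j}=1\ \text{ if }\ell_j=\bar u_i; \tag{3}$$

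$$y_{0,3k-2}+y_{0,3k-1}+y_{0,3k}=1\qquad(1\le k\le\theta). \tag{4}$$

Write $\oplus$ for addition modulo 2. A sum of three bits is even exactly when it is 0 or 2. So for a given matrix $y$, equations (2) can be solved if and only if

$$y_{i-1,j}\oplus y_{i-1,j+1}=y_{i,j}\oplus y_{i,j+1}\quad\text{for all } i,j.$$

This says that each row equals the previous row or its complement. Equivalently, there are bits $t_1,\dots,t_\mu$ with

$$y_{i,j}=y_{0,j}\oplus t_i\qquad(1\le i\le\mu,\ 1\le j\le L). \tag{5}$$

Read $t_i$ as the truth value of $u_i$. Given (5), equations (3) say exactly that each $y_{0,j}$ is the truth value of $\ell_j$. Equations (4) then say that every clause has exactly one true literal. Thus a solution of (2)–(4) yields a suitable truth assignment. Conversely, given a suitable truth assignment $t$, write the values of the literals in row 0 and fill in the other rows by (5). This matrix extends to a solution of (2)–(4). Figure 1 shows an example.

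$$\begin{array}{c|ccc|ccc|l}
 & u_1&\bar u_2&u_3&\bar u_1&u_2&u_3&\\ \hline
\text{row }0&1&0&0&0&1&0&\\
\text{row }1&\boxed0&1&1&\boxed1&0&1&t_1=1\\
\text{row }2&0&\boxed1&1&1&\boxed0&1&t_2=1\\
\text{row }3&1&0&\boxed0&0&1&\boxed0&t_3=0
\end{array}$$

*Figure 1: A solution matrix for the example formula of [18]. The boxed entries are those fixed by (3).*

*A planar instance.* Let $G_0$ have the unknowns as vertices, two being adjacent when they occur in a common equation. Let $f$ be the sum, over all the equations, of $(\text{left side}-\text{right side})^2$. By Section 2.1, $f$ is a quadratic function on $G_0$. We have $\min f\le0$ if and only if the equations have a solution, that is, if and only if the One-In-3SAT instance is a yes-instance.

To draw $G_0$, place the $y_{i,j}$ on a square grid with row 0 on top, and join horizontal neighbors. Put $z_{i,j}$ at the center of the square with corners $y_{i-1,j},y_{i-1,j+1},y_{i,j},y_{i,j+1}$, and join it to these corners. Put $p_{i,j}$ inside the upper triangle and $q_{i,j}$ inside the lower one, each joined to the three corners of its triangle (Figure 2). The only edges not yet drawn are the edges $(y_{0,3k-2},y_{0,3k})$, and these are disjoint arcs above row 0. So $G_0$ is planar.

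```
   y(i-1,j) o-------------o y(i-1,j+1)
              \    p    /
                \     /
                   z
                /     \
              /    q    \
     y(i,j) o-------------o y(i,j+1)
```

*Figure 2: One square of $G_0$. The three edges at $p$ and the three at $q$ are omitted.*

*Splitting the vertices.* Write $f$ in the form (1), and let $W$ be an integer with $W\ge\sum_{e\ni v}|w_e|$ for every vertex $v$. Orient the edges of $G_0$ arbitrarily. Replace each vertex $v$, with incident edges $e_1,\dots,e_d$ in clockwise order, by a path $v^1,\dots,v^{2d}$ running clockwise along a small circle around $v$. Attach $e_k$ to $v^{2k-1}$ if $v$ is its tail, and to $v^{2k}$ if $v$ is its head.

The resulting graph $G$ is planar, because the edges keep their cyclic order. Each vertex meets at most two path edges and one old edge, so the maximum degree is 3. Every edge joins an odd superscript to an even one, so $G$ is bipartite.

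Define a quadratic function $g$ on $G$ as follows. Keep the constant $b$ and the weights of the old edges, put the linear term of $v$ on $v^1$, and give every path edge weight $W$. On assignments that are constant along every path, $g$ agrees with $f$.

If an assignment is not constant on the path of $v$, reset the whole path to the value of $v^1$. The terms of the path edges fall by at least $W$ in total. The terms of $e_1,\dots,e_d$ rise by at most $W$ in total, and no other term changes. So $g$ does not increase. Doing this for one path after another shows that $\min g=\min f$.

The graph $G$ has $O(\mu\theta)$ vertices, and both $G$ and $g$ are built in polynomial time. Section 2.1 turns $g$ into an instance of TA on $G$ and a bound $D$ that can be met if and only if the One-In-3SAT instance is a yes-instance. ∎

Theorem 1 contains both hardness results of [18], namely their Theorems 1 and 2.

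### 2.3 A hard subset of uniform TA

The same reduction needs only a fixed set of costs. This subsection is not used in the proof above.

**Theorem 2** *Theorem 1 remains true for uniform instances in which every edge has interference cost 3 and all costs are integers from 1 to 19.*

**Proof:** Write $[uv]$ for $(u-v)^2$. For bits,

$$(r+s+z-2p)^2=r+s+z-2p-[rs]-[rz]-[sz]+2\big([rp]+[sp]+[zp]\big),$$

$$(r+s+t-1)^2=1+r+s+t-[rs]-[rt]-[st].$$

An equation of type (3) contributes $y_{i,j}$ or $1-y_{i,j}$ to $f$.

Each $y$ lies in at most four equations of types (2) and (4), and in at most one of type (3). Each $z$ lies in two equations, and each $p$ or $q$ in one. Each edge of $G_0$ arises from at most two equations. It follows that $-2\le h_v\le5$, that $w_e\in\{-2,-1,2\}$, and that $\sum_{e\ni v}|w_e|\le16$.

We may therefore take $W=16$ and $K=3$. The execution costs then lie between 1 and 8, the interference costs equal 3, and the communication costs lie in $\{1,2,5,19\}$. ∎

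## 3 Conclusion

We derived the NP-hardness of two-processor task assignment on planar bipartite graphs of maximum degree 3 directly from One-In-3SAT. Planarity comes from one observation: a row of a matrix can carry a truth value across all the columns, by being either a copy or the complement of row 0. The remaining steps are squaring the equations and splitting the vertices. By the algorithm of [18] for maximum degree 2, the degree bound cannot be lowered unless P = NP.

## References

[1] F. Barahona, "On the computational complexity of Ising spin glass models," *J. Phys. A*, Vol. 15, 1982, pp. 3241–3253.

[2] V. Choi, "Minor-embedding in adiabatic quantum computation: I. The parameter setting problem," *Quantum Information Processing*, Vol. 7, 2008, pp. 193–209.

[3] G. De las Cuevas and T. S. Cubitt, "Simple universal models capture all classical spin physics," *Science*, Vol. 351, 2016, pp. 1180–1183.

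[4] M. E. Dyer and A. M. Frieze, "Planar 3DM is NP-complete," *J. Algorithms*, Vol. 7, 1986, pp. 174–184.

[5] D. Fernández-Baca, "Allocating modules to processors in a distributed system," *IEEE Trans. on Software Engineering*, Vol. 15, 1989, pp. 1427–1436.

[6] M. R. Garey and D. S. Johnson, "The rectilinear Steiner tree problem is NP-complete," *SIAM J. Appl. Math.*, Vol. 32, 1977, pp. 826–834.

[7] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, 1979.

[8] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoretical Computer Science*, Vol. 1, 1976, pp. 237–267.

[9] M. Gu and Á. Perales, "Encoding universal computation in the ground states of Ising lattices," *Physical Review E*, Vol. 86, 2012, 011116.

[10] W. Lechner, P. Hauke, and P. Zoller, "A quantum annealing architecture with all-to-all connectivity from local interactions," *Science Advances*, Vol. 1, 2015, e1500838.

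[11] M. Leib, P. Zoller, and W. Lechner, "A transmon quantum annealer: decomposing many-body Ising constraints into pair interactions," arXiv:1604.02359, 2016.

[12] D. Lichtenstein, "Planar formulae and their uses," *SIAM J. Comput.*, Vol. 11, 1982, pp. 329–343.

[13] V. M. Lo, "Heuristic algorithms for task assignment in distributed systems," *IEEE Trans. on Computers*, Vol. 37, 1988, pp. 1384–1397.

[14] W. F. McColl, "Planar crossovers," *IEEE Trans. on Computers*, Vol. C-30, 1981, pp. 223–225.

[15] T. Reinhart, B. Engel, and G. De les Coves, "The structure of emulations in classical spin models: modularity and universality," arXiv:2407.13428, 2024.

[16] T. J. Schaefer, "The complexity of satisfiability problems," *Proc. 10th ACM Symposium on Theory of Computing*, 1978, pp. 216–226.

[17] H. S. Stone, "Multiprocessor scheduling with the aid of network flow algorithms," *IEEE Trans. on Software Engineering*, Vol. SE-3, 1977, pp. 85–93.

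[18] L. Tao, B. Narahari, and Y. C. Zhao, "Assigning task modules to processors in a distributed system," *JCMCC*, Vol. 14, 1993, pp. 97–135.
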